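# Fronthaul Quantization Undoes Aggregation in Vertical Federated Learning: Leakage Analysis and System Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertical federated learning (FL) over a cloud radio access network (Cloud-RAN) relies on over-the-air aggregation to hide individual devices from the central server. With error-free links, the server learns at most the pooled features up to a rotation that mixes all devices. We show that a finite downlink fronthaul removes this protection. The server knows its own quantization noise, and each device receives a different mixture of that noise. With two downlink antennas, an honest server can therefore recover the Gram matrix of every device from the aggregate alone, for any number of devices. If quantization is the only noise and there are $d$ features in total, $d+1$ rounds suffice and $d-1$ do not. With uplink and thermal noise present, we determine the minimax recovery error of each device, up to constants, as an explicit function of the channels. Finally, we characterize the quantizers and local Gaussian perturbations that restore the error-free protection, and find their least cost.

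**Index Terms.** Vertical federated learning, cloud radio access network, over-the-air computation, fronthaul quantization, privacy.

## I. Introduction

In vertical FL, devices hold different features of the same samples, and a server holds the labels. Shi *et al.* [1] implemented it over a Cloud-RAN. Local predictions are summed by over-the-air computation (AirComp), and the loss derivatives return to the devices through compressed fronthaul links. They argue that local data stay private because only the sum reaches the server, and they then study how communication noise affects convergence. We ask how this noise affects the privacy argument. Channel noise is usually counted in favor of privacy [2]. Can the noisy system reveal more than the error-free one?

Intermediate outputs in vertical FL are known to leak features [3]. Without prior knowledge, reconstruction is limited by a rotational symmetry of gradient descent [4]. Under aggregation this rotation mixes the features of all devices, so no feature can be attributed to its owner.

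Attacks that undo aggregation have been studied mainly in horizontal FL. The closest to ours is model inconsistency [5], in which a malicious server sends different models to different users. Other attacks use varying participation [6], [7], ReLU activations together with a data prior [8], or the separate signals of several uplink antennas [9]. In our setting the server is honest, all devices take part in every round, there is no data prior, and only the combined uplink output is used. The inconsistency is produced by fronthaul compression. To our knowledge, this leak has not been identified before. Our contributions are as follows.

- We find, to within one round, when quantization noise alone makes the devices identifiable. Separating them takes at most one round more than learning the pooled data. A linear algorithm succeeds in fewer than $2d$ rounds.
- With all noises present, we prove matching upper and lower bounds on the recovery error. They isolate the protection that aggregation gives each device.
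- We show that thermal downlink noise also separates the devices, even with infinite fronthaul. We then characterize the designs that close both leaks. For nonparallel channels, no quantizer admitted in [1] is among them.

The proofs use simultaneous diagonalization [10], [11], dimension counting as in phase retrieval [12], and correlation with an external excitation as in system identification [13].

Section II gives the model, Section III analyzes the leakage, and Section IV solves the design problem. Section V evaluates the results for the parameters of [1], and Section VI concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $s_j(\cdot)$ for the $j$-th largest singular value, $(\cdot)^+$ for the pseudoinverse, and $[\cdot,\cdot]$ for the commutator.

## II. System Model

### A. Vertical Federated Learning

There are $K\ge2$ devices and $L$ samples. Device $k$ holds $X_k\in\mathbb R^{L\times d_k}$. We assume that $X=[X_1,\dots,X_K]$ has full column rank $d=\sum_kd_k$, and denote its column space by $\mathcal V$. The block sizes are public.

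We consider linear local predictors with ridge parameter $\lambda>0$, step size $\mu$, and initialization $w_{k,0}=0$. Let $G_i$ be the derivative of the loss of sample $i$, and let $G$ apply these functions entrywise. In round $t$, the server obtains an estimate $\hat s_t$ of $\sum_kX_kw_{k,t}$ and broadcasts $g_t=G(\hat s_t)$. Device $k$ receives $p_{k,t}$ and updates
$$w_{k,t+1}=\gamma w_{k,t}-\frac{\mu}{L}X_k^{\mathsf T}p_{k,t},\qquad \gamma=1-\mu\lambda.\tag{1}$$

Put $\bar X=X/\sqrt L$, and define the local and pooled Gram matrices
$$A_k=\bar X_k\bar X_k^{\mathsf T},\qquad A=\sum_kA_k .$$
The matrix $A_k$ determines $X_k$ up to a rotation of its own columns. If $d_k=1$, it gives the raw feature of every sample up to one common sign. By (1), the outputs of device $k$ depend on its data only through $A_k$. A server that recovers $A_k$ thus knows all that a separate link to that device could reveal.

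### B. AirComp Based Cloud-RAN

We use the transmission model of [1], with $N$ edge servers of $M$ antennas each and zero-forcing scalars at the devices. Channels and transceiver parameters are fixed in advance and known to the server. All noises are mutually independent, and independent across slots and rounds.

*1) Uplink transmission:* After combining, the server has
$$\hat s_t=\sum_kX_kw_{k,t}+n_t,\qquad n_t\sim\mathcal N(0,\sigma_{\rm UL}^2I),\tag{2}$$
where $n_t$ includes thermal noise and uplink quantization noise.

*2) Downlink transmission:* In slot $i$, the edge servers transmit $u\,g_t(i)+q_t(i)$. Here $u\in\mathbb C^{MN}$ is the beamformer and $q_t(i)\sim\mathcal{CN}(0,Q)$ is the quantization noise. In [1], $Q$ is diagonal and positive definite. Device $k$ has channel $h_k$, divides its received signal by $h_k^{\mathsf H}u\ne0$, and takes the real part.

Let $J=2MN$ and $f_k=h_k/(u^{\mathsf H}h_k)$. Let $[x]_{\mathbb R}\in\mathbb R^J$ stack the real and imaginary parts of $x$. Then
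$$p_{k,t}=g_t+\Xi_tc_k+z_{k,t},\qquad c_k=\tfrac1{\sqrt2}[Q^{1/2}f_k]_{\mathbb R}.\tag{3}$$
The matrix $\Xi_t\in\mathbb R^{L\times J}$ is the whitened quantization noise and has i.i.d. standard Gaussian entries. The thermal noise is $z_{k,t}\sim\mathcal N(0,\sigma_k^2I)$, with $\sigma_k^2=\sigma_z^2/(2|h_k^{\mathsf H}u|^2)$ for receiver noise power $\sigma_z^2$.

We call $c_k$ the *signature* of device $k$. If $Q\succ0$, then $c_k=c_l$ exactly when $h_k$ and $h_l$ are parallel. Moreover,
$$a=\sqrt2\,[Q^{-1/2}u]_{\mathbb R}\quad\text{satisfies}\quad a^{\mathsf T}c_k=1\ \text{ for all }k.\tag{4}$$

### C. View of the Central Server

The server performs the downlink compression, so it knows $\Xi_t$. Its *view* after $T$ rounds consists of $\hat s_0,\dots,\hat s_T$ and $\Xi_0,\dots,\Xi_{T-1}$. By (1) and (2), it can compute
$$y_t:=\frac{\gamma\hat s_t-\hat s_{t+1}}{\mu}=\sum_kA_kp_{k,t}+\frac{\gamma n_t-n_{t+1}}{\mu}.\tag{5}$$
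For $b\in\mathbb R^J$, define
$$A(b)=\sum_k(b^{\mathsf T}c_k)A_k,\qquad B=\sum_k\sigma_k^2A_k^2 .$$

**Lemma 1.** *For static channels, two datasets with the same labels and the same $A$ give the same distribution of the view if and only if they have the same $A(\cdot)$ and $B$.*

*Proof.* Given $A$, the view is in one-to-one correspondence with $n_0=\hat s_0$, the $\Xi_t$, and the residuals
$$r_t=y_t-Ag_t=\sum_{j=1}^JA(e_j)\Xi_te_j+\sum_kA_kz_{k,t}+\frac{\gamma n_t-n_{t+1}}{\mu}.\tag{6}$$
Given $n_0$ and the $\Xi_t$, the residuals are Gaussian. Their mean determines and is determined by $A(\cdot)$. The same holds for their covariance and $B$. ∎

**Remark 1.** With an error-free downlink, $X$ and $XO$ give the same view for every orthogonal $d\times d$ matrix $O$, as in [4]. Suppose that $X^{\mathsf T}X=LI$ and $O$ is uniformly random. The posterior mean of $A_k$ is then $(d_k/d)A$. For every $T$, every estimator has mean squared Frobenius error at least $d_k(1-d_k/d)$, while the estimate zero has error $d_k$.

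## III. Leakage Analysis

In this section $Q\succ0$, and no two devices have parallel channels. The latter holds almost surely under Rayleigh fading whenever $MN\ge2$.

### A. Exact Recovery

We first isolate the effect of downlink quantization. A dataset is *consistent* with the view if it has full column rank and the same block sizes, and produces the same $\hat s_t$ from the same $\Xi_t$.

**Theorem 1 (Round threshold).** *Let $\sigma_{\rm UL}=\sigma_z=0$. The channels, $u$ and $Q$ may change in every round. For every $X$ and every loss, the following hold almost surely.*

*(a) If $T\ge d+1$, every consistent dataset has Gram matrices $A_1,\dots,A_K$.*

*(b) If $T\le d-1$ and $L\ge Jd$, some consistent dataset has $A'\ne A$ and $A_k'\ne A_k$ for all $k$.*

*(c) If $T\ge 2d-d_k$, then the $y_t$ span $\mathcal V$, and the linear system*
$$x^{\mathsf T}y_t=x'^{\mathsf T}p_{k,t}\quad(0\le t<T),\qquad (x,x')\in\mathcal V\times\mathcal V,\tag{7}$$
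*has a solution space of dimension $d_k$. If the paired columns of $Z,Z'$ form a basis of it, then $A_k=Z'(Z^{\mathsf T}Z')^{-1}Z'^{\mathsf T}$.*

*Proof.* See Appendix A.

**Remark 2.** The thresholds do not depend on the size of $Q$, so they hold at every finite fronthaul capacity. The channel condition is needed: two devices whose channels are always parallel receive the same input, and Remark 1 applies to the pair.

### B. Minimax Recovery Error

We now include all noises and take static channels. Define
$$\sigma_0=\frac1{\|a\|},\qquad \delta_{kl}^2=\frac{\|c_k-c_l\|^2}{\sigma_0^2}=(u^{\mathsf H}Q^{-1}u)\,(f_k-f_l)^{\mathsf H}Q(f_k-f_l),\tag{8}$$
and $\delta_k=\min_{l\ne k}\delta_{kl}$. By (4), $\sigma_0^2$ is the variance of a component of the quantization noise that all devices share.

**Assumption 1 (Conditioning).** $X$ belongs to $\mathcal X=\{X:\kappa^{-1}I\preceq\bar X^{\mathsf T}\bar X\preceq I\}$.

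**Assumption 2 (Convex smooth loss).** Each $G_i$ is nondecreasing and $1$-Lipschitz, with $|G_i(0)|\le1$. Also, $0<\mu\le1/(1+\lambda)$.

**Assumption 3 (Comparable noises).** For some $\nu\ge1$, we have $\sigma_0/\nu\le\max\{\sigma_{\rm UL},\sigma_1,\dots,\sigma_K\}\le\nu\sigma_0$. For all $l$ and $m$, we have $\|c_l\|\le\nu\sigma_0$ and $\sigma_l^2\le\kappa\sigma_m^2$.

Assumption 2 covers logistic regression and least squares with labels in $[-1,1]$. Assumption 3 allows $\sigma_z=0$.

The estimator correlates increments of the aggregate with the quantization noise. For a set $\mathcal I$ of $n$ rounds, let
$$v_t=\frac{\hat s_t-\hat s_{t+1}}{\mu},\qquad \hat A_{\mathcal I}(b)=\frac1n\sum_{t\in\mathcal I}v_t(\Xi_tb)^{\mathsf T}.\tag{9}$$

**Algorithm 1: Recovery of $A_k$**

1. Set $n=\lfloor T/4\rfloor$, $\mathcal I_1=\{n,\dots,2n-1\}$ and $\mathcal I_2=\{3n,\dots,4n-1\}$.
2. Let $\hat U$ contain the top $d$ left singular vectors of $\hat A_{\mathcal I_1}(a)$. Put $\hat H(b)=\hat U^{\mathsf T}\hat A_{\mathcal I_2}(b)\hat U$ and $\hat H=\hat H(a)$.
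3. Stack $\hat H(e_j-c_{kj}a)$, $j=1,\dots,J$, into $\hat F\in\mathbb R^{Jd\times d}$. Let $\hat Z$ contain its bottom $d_k$ right singular vectors.
4. Output $\hat A_k=\hat U\hat H\hat Z(\hat Z^{\mathsf T}\hat H\hat Z)^{+}\hat Z^{\mathsf T}\hat H\hat U^{\mathsf T}$.

**Theorem 2 (Minimax error).** *Suppose that Assumptions 1–3 hold, $d_k\le d/2$ and $L\ge2d$. Let*
$$\Lambda_k=\frac{\sigma_{\rm UL}^2}{\sigma_0^2}L+\sum_{l\ne k}\frac{d_l}{\delta_{kl}^2}.\tag{10}$$
*There are constants $\beta_0,\beta_1,\beta_2>0$, depending only on $\kappa,\nu,\mu,\lambda,J$, such that the following hold whenever*
$$T\ge\beta_0\big(\Lambda_k+d/\delta_k^4+\log(L+L/\sigma_0)\big).\tag{11}$$

*(a) For every $X\in\mathcal X$, Algorithm 1 achieves $\|\hat A_k-A_k\|_F^2\le\beta_1d_k\Lambda_k/T$ with probability at least $9/10$.*

*(b) Take least squares with zero labels. For every estimator there is $X\in\mathcal X$ for which $\|\hat A_k-A_k\|_F^2\ge\beta_2d_k\Lambda_k/T$ with probability at least $1/4$.*

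*Proof.* See Appendices B and C.

**Remark 3.** The first term of (10) remains necessary even if the server is given the data and thermal noises of all other devices. The second term is therefore the whole benefit of aggregation. It comes mostly from devices whose channels are nearly parallel to $h_k$. Neither term changes when all noise powers are scaled down together.

## IV. System Optimization

### A. Problem Formulation

We keep static channels and now allow any $Q\succeq0$. Making all signatures equal stops the attacks of Section III, but it does not restore the protection of Remark 1.

**Proposition 1 (Thermal leakage).** *Let $c_1=\dots=c_K$, as with one antenna or with $Q=0$. Suppose that the $\sigma_k$ are positive and distinct, and that the matrices $\sigma_k^2X_k^{\mathsf T}X_k$ have pairwise disjoint spectra. Then $A$ and the infinite view almost surely determine every $A_k$.*

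*Proof.* See Appendix D.

We therefore also let device $k$ add fresh, independent noise $\mathcal N(0,\Psi_k(X_k))$ to $X_k^{\mathsf T}p_{k,t}$. The public rule $\Psi_k$ may use the device's own data and all system parameters. The part of the noise in this vector that is unknown to the server has covariance
$$\Sigma_k=\sigma_k^2X_k^{\mathsf T}X_k+\Psi_k(X_k).$$
It adds $L^{-2}\sum_k\operatorname{Tr}\Sigma_k$ to the mean squared gradient error, which is the quantity that drives the optimality gap in [1, Theorem 1].

Call a design *aggregation-private* if $X$ and $XO$ give the same distribution of the view for all $X\in\mathcal X$ and all orthogonal $O$. For a given beamformer, the design problem is
$$\min_{Q,\{\Psi_k\}}\ \sum_k\operatorname{Tr}\Sigma_k\qquad\text{s.t. the design is aggregation-private.}\tag{12}$$

### B. Optimal Design

**Theorem 3 (Private designs).** *A design is aggregation-private if and only if both of the following hold:*

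*(i) $Q(f_k-f_l)=0$ for all $k,l$;*

*(ii) there is a constant $\tau\ge L\max_l\sigma_l^2$ such that $\Psi_k(X_k)=\tau I-\sigma_k^2X_k^{\mathsf T}X_k$ for all $k$ and all $X\in\mathcal X$.*

*If the channels span $\mathbb C^{MN}$, then (i) says that $Q$ is a multiple of $uu^{\mathsf H}$. For every $X\in\mathcal X$, the optimal value of (12) is*
$$\frac{dL\,\sigma_z^2}{2\min_k|h_k^{\mathsf H}u|^2}.\tag{13}$$

*Proof.* See Appendix D.

**Remark 4.** A covariance proportional to $uu^{\mathsf H}$ is obtained by quantizing the scalar $g_t(i)$ once and beamforming afterward at the edge servers. Without the privacy constraint, the optimal value is the weighted sum $\sum_k\sigma_k^2\|X_k\|_F^2$ that appears in [1]. With it, the weakest downlink sets the noise of every device, and minimizing (13) over $u$ is max-min multicast beamforming. The guarantee concerns the view of Section II-C. Per-antenna uplink signals need separate protection [9].

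## V. Numerical Examples

We evaluate the formulas, without simulation, at the dimensions used in [1]: $K=49$, $d_k=16$, $d=784$, $L=50{,}000$, $N=8$ and $M=2$. Here $Jd=25{,}088\le L$.

If quantization is the only noise, no device is determined after 783 rounds, and all are determined after 785. The linear system (7) succeeds after 1552 rounds. A ten-class model gives ten equations (5) per round, and Appendix A applies with $T$ counting equations. The three figures become 78, 79 and 156 rounds.

If $\sigma_{\rm UL}=\sigma_0$, worst-case recovery takes at least of order $L$ rounds, far more than the 500 to 1000 run in [1]. For $Q\propto I$, (8) and $\|u\|\|f_k\|\ge1$ show that $\delta_{kl}$ is at least the sine of the angle between $h_k$ and $h_l$. Once these angles exceed $7.2^\circ$, the second term of (10) is smaller than the first. The protection then comes mainly from uplink noise, and aggregation at most doubles $\Lambda_k$.

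## VI. Conclusion

Downlink compression in a Cloud-RAN lets an honest server separate the devices of a vertical FL system. We determined the number of rounds this takes, the minimax error under noise, and the least cost of preventing it with independent local Gaussian noise. The results concern linear local predictors and the Gaussian test channel of [1]. The case $T=d$ in Theorem 1 and the dependence of the constants in Theorem 2 on the number of antennas remain open.

## Appendix A: Proof of Theorem 1

Write $a_t$ and $c_{k,t}$ for the parameters of round $t$, and put $P_t=g_ta_t^{\mathsf T}+\Xi_t$. By (3)–(5),
$$p_{k,t}=P_tc_{k,t},\qquad y_t=\sum_kA_kP_tc_{k,t}.$$
Since $g_t$ depends only on earlier rounds, $(P_0,\dots,P_{T-1})$ has a density on $\mathbb R^{TLJ}$. It suffices to prove each claim outside a Lebesgue null set.

Let $\omega_t\in\mathbb R^d$ stack the vectors $\bar X_k^{\mathsf T}P_tc_{k,t}$, so that $y_t=\bar X\omega_t$. The linear map $P_t\mapsto\omega_t$ is onto, since $xa_t^{\mathsf T}\mapsto\bar X^{\mathsf T}x$. Hence the $\omega_t$ have a joint density, and $y_0,\dots,y_{d-1}$ span $\mathcal V$ almost surely.

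*Part (a).* The column space of a consistent dataset has dimension $d$ and contains every $y_t$, so it equals $\mathcal V$. Let $\mathcal S$ be the semialgebraic set of Gram tuples $(A_k')\ne(A_k)$ of datasets with this column space. Regard these matrices as operators on $\mathcal V$, and write $\Delta_k=A_k'-A_k$. Consistency requires that each $P_t$ lie in the kernel of
$$\mathcal L_t:P\mapsto\sum_k\Delta_kPc_{k,t}.$$
We claim that $\mathcal L_t\ne0$ on $\mathcal S$, and that for $r\ge1$,
$$\dim\{(A_k')\in\mathcal S:\operatorname{rank}\mathcal L_t=r\}\le r(d+1)-1.\tag{14}$$

Choose $b$ such that the numbers $\theta_k=b^{\mathsf T}c_{k,t}$ are distinct. The operator $A'(b)A'^{-1}$ acts as $\theta_k$ on the range of $A_k'$. If $E_k$ is its spectral projector for $\theta_k$, then $A_k'=E_kA'$. Thus the tuple is determined by the pair
$$\Delta=\sum_k\Delta_k,\qquad \tilde\Delta=\sum_k\theta_k\Delta_k,$$
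and this pair is nonzero. Taking the trace gives
$$\operatorname{Tr}\big[(A(b)+\tilde\Delta)(A+\Delta)^{-1}\big]=\sum_k\theta_kd_k.\tag{15}$$

The choices $P=xa_t^{\mathsf T}$ and $P=xb^{\mathsf T}$ show that the image $\mathcal W$ of $\mathcal L_t$ contains the ranges of $\Delta$ and $\tilde\Delta$. In particular, $\mathcal L_t\ne0$. An $r$-dimensional subspace $\mathcal W\subseteq\mathcal V$ has $r(d-r)$ parameters, and two symmetric operators on it have $r(r+1)$. For fixed $\mathcal W$ and $\Delta$, (15) is a nontrivial affine equation in $\tilde\Delta$, because $(A+\Delta)^{-1}\succ0$. This proves (14).

Now fix $r$, and consider the tuples with $\min_t\operatorname{rank}\mathcal L_t=r$. By (14), they form a set of dimension at most $r(d+1)-1$. For each of them, the consistent sequences $(P_t)$ form a subspace of codimension at least $rT$. The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber, and projection does not increase dimension [14]. The union of these subspaces therefore has dimension at most
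$$TLJ-rT+r(d+1)-1<TLJ$$
when $T\ge d+1$. It is a null set, and a union over $r=1,\dots,d$ proves (a).

*Part (b).* As $T<d$, almost surely no coordinate vector lies in the span of $\omega_0,\dots,\omega_{T-1}$. Hence some $\xi\in\mathbb R^d$ with all entries nonzero is orthogonal to this span. As $JT<L$, there is an arbitrarily small $x\ne0$ with $x^{\mathsf T}P_t=0$ for all $t$.

Put $\bar X'=\bar X+x\xi^{\mathsf T}$, which has full column rank for small $x$. Then $\bar X_k'^{\mathsf T}P_t=\bar X_k^{\mathsf T}P_t$ and $\bar X'\omega_t=y_t$, so $X'$ is consistent by induction on $t$. Finally,
$$A_k'-A_k=xm^{\mathsf T}+mx^{\mathsf T},\qquad m=\bar X_k\xi_k+\tfrac12\|\xi_k\|^2x.$$
For small $x$ we have $m\ne0$, so this difference is nonzero. The same computation applies to $A'-A$.

*Part (c).* The space
$$\mathcal K=\{(x,A_kx):x\in\mathcal V,\ A_lx=0\text{ for all }l\ne k\}$$
has dimension $d_k$, and its elements solve (7).

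Suppose that $(x,x')$ satisfies the equation of round $t$ for every value of $P_t$. Then $\sum_lA_lx\,c_{l,t}^{\mathsf T}=x'c_{k,t}^{\mathsf T}$. Multiplying by $a_t$ gives $x'=Ax$, and so $\sum_lA_lx\,(c_{l,t}-c_{k,t})^{\mathsf T}=0$. The ranges of the $A_l$ are independent and the signatures are distinct. Hence $(x,x')\in\mathcal K$.

Consequently, while the solution space is larger than $\mathcal K$, almost every new $P_t$ lowers its dimension by one. It reaches $\mathcal K$ after $2d-d_k$ rounds. For a basis of $\mathcal K$, we have $Z'=A_kZ$, and the square matrix $\bar X_k^{\mathsf T}Z$ is invertible. Substitution gives the stated formula. ∎

## Appendix B: Proof of Theorem 2(a)

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa,\nu,\mu,\lambda,J$. Since $\delta_{kl}\le2\nu$ and $d_k\le d/2$, we have $d\lesssim\Lambda_k$.

We use two known facts. First, let $\zeta$ be a centered, $O(1)$-Lipschitz image of a standard Gaussian vector. Adamczak's Hanson–Wright inequality [15] gives, for every matrix $W$,
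$$\Pr\big(|\zeta^{\mathsf T}W\zeta-\mathbb E\zeta^{\mathsf T}W\zeta|\ge x\big)\le2\exp\!\big(-c\min\{x^2/\|W\|_F^2,\ x/\|W\|\}\big),\tag{16}$$
where $c>0$ depends only on the Lipschitz constant. Second, let $\Gamma$ be an $m\times n$ matrix of independent standard Gaussians or random signs. Then [16]
$$\mathbb E\|W\Gamma\|^2\lesssim\|W\|_F^2+n\|W\|^2.\tag{17}$$
In the Gaussian case, also $\Pr(s_n(\Gamma)<\sqrt m-\sqrt n-x)\le e^{-x^2/2}$.

**Lemma 2.** *Let $\mathcal I\in\{\mathcal I_1,\mathcal I_2\}$ start at round $t_0$, and let $\mathcal F$ be generated by the noises of earlier rounds. Let $U,W_1,W_2$ be $\mathcal F$-measurable, where $U$ has $d$ orthonormal columns and $\|W_1\|_F,\|W_2\|_F\le1$. For a unit vector $b$, the error $E=U^{\mathsf T}(\hat A_{\mathcal I}(b)-A(b))U$ satisfies*
$$\mathbb E\|E\|\lesssim\sigma_0\sqrt{d/n},\qquad \mathbb E\|W_1EW_2\|_F^2\lesssim\sigma_0^2/n.$$

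*Proof.* Let $\bar w_t$ stack the vectors $\sqrt L\,w_{k,t}$. For fixed noise, one update multiplies the difference of two states by $\gamma I-\mu\bar X^{\mathsf T}D\bar X$, where $D$ is diagonal and $0\preceq D\preceq I$. Since $\mu\le\gamma$, the update is a $\gamma$-contraction.

The update is also $O(\sigma_0)$-Lipschitz in the standardized noises of its round. For $\Xi_t$, this follows from
$$\sum_l\|\bar X_l^{\mathsf T}\Xi c_l\|^2\le\nu^2\sigma_0^2\|\bar X^{\mathsf T}\Xi\|_F^2\le\nu^2\sigma_0^2\|\Xi\|_F^2 .$$
By Young's convolution inequality, the whole sequences $(\bar w_t)$, $(\hat s_t)$ and $(v_t)$ are $O(\sigma_0)$-Lipschitz functions of all the standardized noises, in Euclidean norm. In particular, the Gaussian Poincaré inequality gives $\mathbb E\|\bar w_t-\mathbb E\bar w_t\|^2\lesssim\sigma_0^2d$.

The state is a time-homogeneous Markov chain, and its mean after $j$ steps is $\gamma^j$-Lipschitz in the starting point. Thus, by (11),
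$$\|\mathbb E\bar w_{t_0+1}-\mathbb E\bar w_{t_0}\|\le\gamma^{t_0}\mathbb E\|\bar w_1\|\lesssim\gamma^{t_0}\sqrt L(1+\sigma_0)\le\sigma_0 .$$
It follows that $\mathbb E\|\bar w_{t_0+1}-\bar w_{t_0}\|^2\lesssim\sigma_0^2d$. For $m_t=\mathbb E[v_t\mid\mathcal F]$, the same contraction gives
$$\|m_t\|\le\mu^{-1}\gamma^{t-t_0}\,\mathbb E\big[\|\bar w_{t_0+1}-\bar w_{t_0}\|\mid\mathcal F\big].$$
Hence $\mathbb E\sum_{t\in\mathcal I}\|m_t\|^2\lesssim\sigma_0^2d$.

Write $E=E'+E''$, where $E''=n^{-1}\sum_tU^{\mathsf T}m_t(U^{\mathsf T}\Xi_tb)^{\mathsf T}$. Given $\mathcal F$, the vectors $U^{\mathsf T}\Xi_tb$ are independent standard Gaussians. Therefore
$$\mathbb E\|E''\|_F^2\lesssim\sigma_0^2d^2/n^2,\qquad\mathbb E\|W_1E''W_2\|_F^2\lesssim\sigma_0^2d/n^2 .$$
These bounds suffice because $n\ge d$.

Next, $v_t$ equals $\sum_lA_l\Xi_tc_l$ plus a term independent of $\Xi_t$, so $\mathbb E[E'\mid\mathcal F]=0$. For unit vectors $x,x'$, apply (16) conditionally to
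$$\zeta=\Big(\big(x^{\mathsf T}U^{\mathsf T}(v_t-m_t)/\sigma_0\big)_{t\in\mathcal I},\ \big(x'^{\mathsf T}U^{\mathsf T}\Xi_tb\big)_{t\in\mathcal I}\Big),$$
with the inner product of its two halves as the quadratic form. Here $\|W\|\le1$ and $\|W\|_F^2\le n$. This gives $\mathbb E[(x^{\mathsf T}E'x')^2\mid\mathcal F]\lesssim\sigma_0^2/n$, and summing over the rows of $W_1$ and the columns of $W_2$ proves the second bound. A union bound over two $1/4$-nets of size $9^d$ gives $\mathbb E\|E'\|\lesssim\sigma_0(\sqrt{d/n}+d/n)$, which proves the first. ∎

Below we apply Markov's inequality $O(J)$ times and the singular value bound once. The constants are chosen so that all the resulting events hold together with probability at least $9/10$, and $\beta_0$ is taken large.

*Step 1: The column space.* Let $U$ be an orthonormal basis of $\mathcal V$, and let $\Pi^\perp=I-UU^{\mathsf T}$. Write
$$Y=\hat A_{\mathcal I_1}(a)=\frac{V\Gamma^{\mathsf T}}{n\sigma_0},$$
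where $V$ has columns $v_t$ and the standard Gaussian matrix $\Gamma$ has columns $\sigma_0\Xi_ta$. The columns of $\Pi^\perp V$ are $\Pi^\perp(n_t-n_{t+1})/\mu$, and they are independent of $\Gamma$. By (17),
$$\|\Pi^\perp Y\|\lesssim\frac{\sigma_{\rm UL}}{\sigma_0}\sqrt{L/n}\,\big(1+\sqrt{L/n}\big).$$

Since $A(a)=A$, Lemma 2 gives $s_d(Y)\ge s_d(U^{\mathsf T}YU)\ge1/(2\kappa)$. As $\|\Gamma^{\mathsf T}U\|\lesssim\sqrt n$, it also gives $s_d(V)\gtrsim\sigma_0\sqrt n$. If $L\ge16n$, then $s_n(\Gamma)\ge\sqrt L/2$, so $s_d(Y)\gtrsim\sqrt{L/n}$. In either case, $s_d(Y)\gtrsim1+\sqrt{L/n}$. Therefore
$$\varepsilon:=\|\Pi^\perp\hat U\|\le\frac{\|\Pi^\perp Y\|}{s_d(Y)}\lesssim\frac{\sigma_{\rm UL}}{\sigma_0}\sqrt{L/T},\tag{18}$$
and $\varepsilon\le1/2$ by (11).

*Step 2: The subspace of device $k$.* Let $H_l=\hat U^{\mathsf T}A_l\hat U$ and $H=\sum_lH_l$. Then $I/(2\kappa)\preceq H\preceq I$. The square matrix $H^{-1/2}\hat U^{\mathsf T}\bar X$ is orthogonal. Thus the matrices $\Pi_l=H^{-1/2}H_lH^{-1/2}$ are mutually orthogonal projectors of ranks $d_l$.

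Write $\hat F=F+E$, where $F$ stacks the matrices $\sum_l(c_{lj}-c_{kj})H_l$. Then
$$F^{\mathsf T}F\succeq\frac{\sigma_0^2}{2\kappa}H^{1/2}\Big(\sum_{l\ne k}\delta_{kl}^2\Pi_l\Big)H^{1/2}.$$
So $\ker F=H^{-1/2}\operatorname{range}(\Pi_k)$, and
$$\|F^+\|\lesssim\frac1{\sigma_0\delta_k},\qquad\|F^+\|_F^2\lesssim\frac1{\sigma_0^2}\sum_{l\ne k}\frac{d_l}{\delta_{kl}^2}.$$
Let $Z$ be an orthonormal basis of $\ker F$. The matrices $\hat U,F,Z$ are determined before $\mathcal I_2$ starts, and $\|e_j-c_{kj}a\|\le1+\nu$. Lemma 2, applied to each block, yields
$$\eta:=\|F^+\|\|E\|\lesssim\sqrt{\frac d{T\delta_k^2}},\qquad\|F^+EZ\|_F^2\lesssim\frac{d_k\Lambda_k}T,\qquad\|\hat H-H\|\lesssim\sqrt{\frac dT}.$$

Let $P=F^+F=I-ZZ^{\mathsf T}$. By Weyl's inequality, the bottom $d_k$ singular values of $\hat F$ are at most $\|E\|$. Hence $\|P\hat Z\|\le2\eta$, and
$$F^{\mathsf T}\hat F\hat Z=\hat F^{\mathsf T}\hat F\hat Z-E^{\mathsf T}\hat F\hat Z$$
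has norm at most $2\|E\|^2$. Multiplying by $(F^{\mathsf T}F)^+$ gives $\|P\hat Z+F^+E\hat Z\|\le2\eta^2$. Substituting $\hat Z=ZZ^{\mathsf T}\hat Z+P\hat Z$ in the second term, we obtain
$$\|P\hat Z\|_F\le\|F^+EZ\|_F+4\sqrt{d_k}\,\eta^2\lesssim\sqrt{d_k\Lambda_k/T}.\tag{19}$$
The last step uses $T\ge d/\delta_k^4$, which gives $\eta^2\lesssim\sqrt{d/T}$.

*Step 3: Reconstruction.* The description of $\ker F$ implies
$$H_k=HZ(Z^{\mathsf T}HZ)^{-1}Z^{\mathsf T}H.$$
Rotate the basis $Z$ so that $\|\hat Z-Z\|_F\le\sqrt2\|P\hat Z\|_F$. Since $\|\hat H-H\|\le1/(4\kappa)$, both $Z^{\mathsf T}HZ$ and $\hat Z^{\mathsf T}\hat H\hat Z$ have inverses of norm at most $4\kappa$. Replace the factors one at a time, and note that each difference has rank at most $d_k$. This gives
$$\|\hat A_k-\hat UH_k\hat U^{\mathsf T}\|_F\lesssim\|\hat Z-Z\|_F+\sqrt{d_k}\,\|\hat H-H\|.$$
Also, $\|\hat UH_k\hat U^{\mathsf T}-A_k\|_F\le2\sqrt{d_k}\,\varepsilon$. Combining these bounds with (18) and (19) completes the proof. ∎

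## Appendix C: Proof of Theorem 2(b)

Here $G(s)=s$. We apply Assouad's method [17] to two families, one for each term of (10).

Let $\Theta$ have $d_k$ columns and independent entries $\Theta_{im}=\pm\epsilon_i$ with fair signs. Put
$$S=\begin{pmatrix}0&-\Theta^{\mathsf T}\\ \Theta&0\end{pmatrix},\qquad R=e^S,$$
and let $\Pi_k$ project onto the first block of coordinates. The linear term of $S\mapsto e^S\Pi_ke^{-S}$ is $[S,\Pi_k]$, whose Frobenius norm is $\|S\|_F=\sqrt2\|\Theta\|_F$. On $\|\Theta\|\le1/20$, the remaining terms of the power series have Lipschitz constant at most $2(e^{1/10}-1)<1/4$ in $\|S\|_F$. On this set, therefore,
$$\|R\Pi_kR^{\mathsf T}-R'\Pi_kR'^{\mathsf T}\|_F\ge\|\Theta-\Theta'\|_F.\tag{20}$$

Suppose that $\Theta'$ differs from $\Theta$ in one sign of row $i$, and let $\rho=\|\Theta\|+\|\Theta'\|$. The identity $R^{\mathsf T}R'-I=\int_0^1e^{-xS}(S'-S)e^{xS'}dx$ gives
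$$\|R'-R\|_F\lesssim\epsilon_i,\qquad\|R^{\mathsf T}R'-I-(S'-S)\|_F\lesssim\rho\,\epsilon_i.\tag{21}$$

For each family we verify two conditions.

- (C1) $\Pr(\|\Theta\|>1/20)\le1/10$.
- (C2) For each entry, the Kullback–Leibler (KL) divergence between the views before and after flipping it is at most $1/50$ on average over $\Theta$.

These conditions imply the lower bound as follows. Given an estimate $\hat A_k$, let $\hat\Theta$ be the sign pattern of norm at most $1/20$ whose $A_k$ is nearest to it. By (C2) and Pinsker's inequality, each sign of $\hat\Theta$ is wrong with probability at least $0.45$. The ratio $\|\hat\Theta-\Theta\|_F^2/(4\|\Theta\|_F^2)$ lies in $[0,1]$ and has mean at least $0.45$. It is therefore at least $0.1$ with probability at least $0.35$. In both families, (20) gives $\|\hat\Theta-\Theta\|_F\le2\kappa\|\hat A_k-A_k\|_F$ whenever $\|\Theta\|\le1/20$. By (C1), with probability at least $1/4$,
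$$\|\hat A_k-A_k\|_F^2\gtrsim\|\Theta\|_F^2=d_k\sum_i\epsilon_i^2.\tag{22}$$
The same then holds for some fixed $\Theta$. Below, $\alpha>0$ is a sufficiently small constant.

*First family.* Start from a matrix $\bar X$ with orthonormal columns. Apply $R$ to $\operatorname{range}(\bar X_k)\oplus\mathcal V^\perp$, so that $\Theta$ has $L-d$ rows and only $A_k$ changes. Take $\epsilon_i^2=\alpha\sigma_{\rm UL}^2/(\sigma_0^2T)$. We may assume $\sigma_{\rm UL}>0$. Condition (C1) follows from (11) and (17).

Reveal all $z_{l,t}$ to the server, which can only increase the divergence. Given the past, $\hat s_t$ is then Gaussian with covariance $\sigma_{\rm UL}^2I$ and mean
$$-\mu\sum_{j<t}\gamma^{t-1-j}\sum_lA_lp_{l,j}.$$
By the chain rule and Young's inequality,
$$\mathrm{KL}\le\frac1{2\lambda^2\sigma_{\rm UL}^2}\sum_{t<T}\mathbb E\|(A_k'-A_k)p_{k,t}\|^2 .$$
The vector $p_{k,t}$ is centered. By the Lipschitz bound in the proof of Lemma 2, its covariance has norm $O(\sigma_0^2)$. With (21), this gives $\mathrm{KL}\lesssim T\epsilon_i^2\sigma_0^2/\sigma_{\rm UL}^2=\alpha$, so (C2) holds. As $L-d\ge L/2$, (22) yields the first term of (10).

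*Second family.* Let $\sigma_*=\min_l\sigma_l$. Let $D$ be block diagonal with blocks $(\sigma_*^2/\sigma_l^2)I_{d_l}$, or let $D=I$ if $\sigma_z=0$. Fix $U$ with $d$ orthonormal columns, list device $k$ first, and set
$$\bar X=UD^{1/2}R.$$
By Assumption 3, $X\in\mathcal X$. The pooled matrix $A=UDU^{\mathsf T}$ does not depend on $\Theta$. For a row $i$ belonging to device $l\ne k$, take $\epsilon_i^2=\alpha/(T\delta_{kl}^2)$. By (11) and (17),
$$\mathbb E\|\Theta\|^2\lesssim\frac{\alpha d}{T\delta_k^2}\le\alpha\delta_k^2,\tag{23}$$
which gives (C1).

For (C2), use the residuals (6), conditioned on $n_0$ and the $\Xi_t$. Their components in $\mathcal V^\perp$ are independent of the rest and carry no information on $\Theta$. The components in $\mathcal V$ are jointly Gaussian over the $T$ rounds. Their covariance is at least $\chi I$, where $\chi=\lambda^2\sigma_{\rm UL}^2+\sigma_*^2/\kappa^2\gtrsim\sigma_0^2$. For two such Gaussian laws, with mean difference $m$ and covariance difference $\Delta$, the divergence is at most $\|m\|^2/(2\chi)+\|\Delta\|_F^2/(2\chi^2)$. Averaging over the $\Xi_t$ gives
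$$\mathrm{KL}\lesssim\frac T{\sigma_0^2}\sum_j\|A'(e_j)-A(e_j)\|_F^2+\frac T{\sigma_0^4}\|B'-B\|_F^2.\tag{24}$$

Let $C_j$ be block diagonal with blocks $(c_{mj}-c_{kj})I_{d_m}$, so that
$$A(e_j)=c_{kj}A+UD^{1/2}RC_jR^{\mathsf T}D^{1/2}U^{\mathsf T}.$$
The sum in (24) is at most $\sum_j\|[R^{\mathsf T}R',C_j]\|_F^2$. A direct computation gives $\sum_j\|[S'-S,C_j]\|_F^2=8\epsilon_i^2\sigma_0^2\delta_{kl}^2$. By (21), the sum is thus $O(\sigma_0^2\epsilon_i^2(\delta_{kl}^2+\rho^2))$.

Next,
$$B=\sigma_*^2A+UD^{1/2}RYR^{\mathsf T}D^{1/2}U^{\mathsf T},$$
where $Y$ is block diagonal with blocks $\sigma_m^2(R^{\mathsf T}DR-D)_{mm}$. In particular, $\|Y\|\lesssim\sigma_0^2\rho$. By (21), the matrix $R'^{\mathsf T}DR'-R^{\mathsf T}DR$ equals $[D,S'-S]$ up to a Frobenius error $O(\rho\epsilon_i)$. This commutator has zero diagonal blocks. Hence $\|Y'-Y\|_F\lesssim\sigma_0^2\rho\epsilon_i$, and so $\|B'-B\|_F\lesssim\sigma_0^2\rho\epsilon_i$.

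Now (23) and (24) give $\mathbb E\,\mathrm{KL}\lesssim T\epsilon_i^2(\delta_{kl}^2+\mathbb E\rho^2)\lesssim\alpha$, so (C2) holds. Then (22) yields the second term of (10). The larger of the two terms is at least $\Lambda_k/2$, which completes the proof. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* By (6), the vectors $r_t-A\Xi_tc_1$ form a stationary, $1$-dependent Gaussian sequence with covariance $B+(1+\gamma^2)\sigma_{\rm UL}^2I/\mu^2$. The strong law of large numbers determines $B$.

Rotate within each device so that its columns are orthogonal. Then $A=\bar X\bar X^{\mathsf T}$ and $B=\bar XD\bar X^{\mathsf T}$, where $D$ is diagonal and has entry $\sigma_k^2\|x\|^2$ for a column $x$ of $\bar X_k$. Let $\theta$ be an eigenvalue of $BA^{-1}$ on $\mathcal V$, with spectral projector $E_\theta$. Then $E_\theta A$ is the sum of $xx^{\mathsf T}$ over the columns with entry $\theta$.

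Since the spectra are disjoint, these columns belong to a single device $k$. They are orthogonal, so $\|E_\theta A\|=\theta/\sigma_k^2$, which identifies $k$. Summing the matrices $E_\theta A$ assigned to device $k$ gives $A_k$. ∎

*Proof of Theorem 3.* Let $\Sigma(X)$ be block diagonal with blocks $\Sigma_k$. Lemma 1 holds, with the same proof, for $B=L^{-2}X\Sigma(X)X^{\mathsf T}$. A design is therefore aggregation-private exactly when $A(\cdot)$ and $B$ are invariant under $X\mapsto XO$.

We have $A(b)=\bar X\operatorname{diag}\big((b^{\mathsf T}c_k)I_{d_k}\big)\bar X^{\mathsf T}$. As $X$ has full column rank, this is invariant exactly when the middle factor commutes with every $O$, that is, when it is scalar. This holds for all $b$ exactly when the signatures coincide, which is (i). If the channels span $\mathbb C^{MN}$, the differences $f_k-f_l$ span $u^\perp$, because $u^{\mathsf H}f_k=1$. Then (i) is equivalent to $Q\propto uu^{\mathsf H}$.

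Invariance of $B$ means $\Sigma(XO)=O^{\mathsf T}\Sigma(X)O$. The left side is block diagonal and $K\ge2$. Hence $x^{\mathsf T}\Sigma(X)x'=0$ for all orthonormal pairs $x,x'$. It follows that $\Sigma(X)=\tau(X)I$ and $\tau(XO)=\tau(X)$. Changing one block of $X$ within $\mathcal X$ also preserves $\tau$, since the covariance of any other block is unchanged.

These two operations connect all of $\mathcal X$. Any $X$ can be rotated to have orthogonal columns, and then rescaled one column at a time until $X^{\mathsf T}X=LI$. Two matrices of the latter kind can be rotated so that $X^{\mathsf T}X'$ is diagonal. Their columns can then be exchanged one at a time while preserving orthogonality. Thus $\tau$ is constant. Evaluating at $X^{\mathsf T}X=LI$ and using $\Psi_k\succeq0$ gives $\tau\ge L\max_l\sigma_l^2$, which proves (ii).

Conversely, under (ii), each $\Psi_k$ is positive semidefinite on $\mathcal X$, and $B=\tau A/L$ is invariant. The objective of (12) equals $d\tau$, and the smallest admissible $\tau$ gives (13). ∎
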